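# ON THE OPTIMAL REGULARIZATION OF A QUADRATIC PROGRAMMING PROBLEM WITH AN APPROXIMATELY GIVEN CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\|Au-f\|^2$ under the constraint $\|Bu\|\le r$, when $A$, $B$, $f$ are given with small errors $\eta,\sigma,\delta$. The normal solution is assumed to satisfy a source condition of order $p>0$, and a bound for its norm is assumed known. The operator $B$ may act into any Banach space, whose modulus of smoothness we denote by $\rho$. After normalization, let $\mu$ and $\lambda$ bound the residual and the Lagrange multiplier. We construct a method that uses none of $p,\mu,\lambda$ and has accuracy of order
$$(\delta+\eta+\sigma)^{\frac p{p+1}}+(\mu\eta+\lambda\sigma)^{\frac p{p+2}}+(\lambda\rho(\sigma))^{\frac p{2p+2}}.$$
For $\sigma\le\lambda\le\mu\le1$ and spaces of dimension at least three, no method has a better worst-case order. For an ellipsoid with a positive multiplier and a link condition of order $\theta\in(0,1]$, where $p+2\theta\ge1$, the same method has the order $\delta^{p/(p+\theta)}+(\eta+\sigma)^{p/(p+2\theta)}$. These exponents are also sharp.

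MSC (2010) 49K40, 47A52, 65J20

Key words: quadratic programming, ill-posed problems, perturbed constraint, modulus of smoothness, optimal order

## 1 Introduction

Let $H$ and $F$ be real Hilbert spaces and $G$ a real Banach space with $\dim G\ge2$. For bounded linear operators $A:H\to F$, $B:H\to G$, an element $f\in F$ and $r>0$, consider the problem
$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\qquad u\in U=\{u\in H:\|Bu\|\le r\}.\tag{1.1}$$
If $G$ is a Hilbert space, $U$ is an ellipsoid. Other choices of $G$ give intersections of ellipsoids, or integral and pointwise bounds on the state of a control system. We assume that (1.1) is solvable and denote by $u_*$ its normal solution, that is, the solution of least norm.

The available data are $A_\eta$, $B_\sigma$, $f_\delta$ and positive numbers $\eta,\sigma,\delta$ with
$$\|A-A_\eta\|\le\eta,\qquad\|B-B_\sigma\|\le\sigma,\qquad\|f-f_\delta\|\le\delta.\tag{1.2}$$
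We put $\nu=\delta+\eta+\sigma$. Since the problem is ill-posed in general, estimates of accuracy need an assumption on $u_*$. We use the source condition
$$u_*=|A|^ph_*,\qquad\|h_*\|\le R,\qquad |A|=(A^*A)^{1/2},\quad p>0.\tag{1.3}$$

Jaćimović, Krnić and Obradović [3], [4] adapted the regularizing functions of [13] to constrained problems. For an ellipsoid with all data perturbed, Theorem 2 of [3] gives the order
$$(\eta+\delta)^{\frac p{p+2}}+\frac\sigma\delta+\varepsilon,\qquad p\le2p_0-1.\tag{1.4}$$
Here $p_0$ is the qualification of the method, $\varepsilon$ is the computational error, and the choice of the parameter $\alpha$ requires $p$. Lemma 2.1 of [3] bounds the effect of the error in $B$ by $\sigma/\alpha$, so another choice of $\alpha$ would give $\nu^{p/(p+2)}+\varepsilon$.

Several related results should be mentioned. The order $\delta^{p/(p+1)}$ is classical for equations without constraints [2], [13]. Tikhonov's method on an exactly known convex set is studied in [10], and with a perturbed operator in [12]. Square-root stability of well-conditioned problems under perturbations of the set is known from [1], and Hölder stability of finite-dimensional least squares on a ball is treated in [14]. That a constraint can itself stabilize a problem is familiar from the theory of quasi-solutions [11]. In this direction, Kokurin [5] obtained accuracy proportional, or nearly so, to the data error for certain problems on sets with smooth boundary.

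In this paper we determine the best possible order of accuracy, assuming that a bound for $\|u_*\|$ is known. In Section 2 we show that the effect of the error in $B$ is governed by the Lagrange multiplier and by the modulus of smoothness of $G$. This sharpens (1.4) and extends it to every $G$ (Theorem 1).

In Section 3 we give an algorithm that attains the same estimate for all $p>0$, without knowing $p$, the residual or the multiplier (Theorem 2). It penalizes only that part of the spectrum which the constraint does not already control. For an ellipsoid with a positive multiplier, under the link condition (3.4) with $\theta<1$ and $p+2\theta\ge1$, it converges faster than any method can in the worst case without constraints.

In Section 4 we prove matching lower bounds in the ranges stated in the abstract (Theorem 3). In particular, the worst-case exponent of $\sigma$ is exactly $p/(p+2)$ for one ellipsoid, and exactly $p/(2p+2)$ for an intersection of two or more.

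## 2 Regularization Method

We may divide $B$ by $r$, divide $A$ and $f$ by a common factor, and replace $(B,f,u)$ by $(MB,f/M,u/M)$. These operations multiply the error levels by constants. Given an upper bound for $\|u_*\|$, we can therefore assume throughout that
$$r=1,\qquad\|A\|,\ \|A_\eta\|,\ \|f\|,\ \|f_\delta\|,\ \|u_*\|\le1.\tag{2.1}$$
We also assume $\nu\le1/16$ and write $U_\sigma=\{u:\|B_\sigma u\|\le1\}$.

The modulus of smoothness of $G$ is
$$\rho(t)=\sup\Big\{\tfrac12\big(\|x+z\|+\|x-z\|\big)-1:\ \|x\|=1,\ \|z\|\le t\Big\}.$$
It satisfies $0<\rho(t)\le t$ and $\rho(2t)\le C\rho(t)$ for $t>0$, with an absolute constant $C$. In a Hilbert space $\rho(t)\le t^2/2$. See [7, Section 1.e].

We put $\kappa=1/4$ if $G$ is a Hilbert space and $\kappa=0$ otherwise, and
$$y=f-Au_*,\qquad\mu_*=\|y\|,\qquad\lambda_*=\langle y,Au_*\rangle .$$
Optimality of $u_*$ means that $\langle A^*y,v\rangle\le\lambda_*$ for all $v\in U$. Since $0\in U$, we have $0\le\lambda_*\le\mu_*\le1$. By homogeneity, $\langle A^*y,v\rangle\le\lambda_*\|Bv\|$ for all $v\in H$.

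Thus $\lambda_*=0$ exactly when $A^*y=0$, that is, when $u_*$ also minimizes $J$ on $H$. If $\lambda_*>0$, the Hahn–Banach theorem gives $j\in G^*$ with $\|j\|\le1$ and $A^*y=\lambda_*B^*j$. Evaluating at $u_*$, we obtain
$$A^*y=\lambda_*B^*j,\qquad\|j\|=j(Bu_*)=\|Bu_*\|=1.\tag{2.2}$$
So $\lambda_*$ is the Lagrange multiplier.

The first lemma shows that a suitable multiple of $u_*$ nearly satisfies the optimality condition of the perturbed problem.

**Lemma 2.1.** *There is a number $c$ with $|c-1|\le2\sigma$ such that $\bar u=cu_*\in U_\sigma$,*
$$\|A_\eta\bar u-Au_*\|+\delta\le2\nu,\tag{2.3}$$
*and, for every $v\in U_\sigma$ and $e=v-\bar u$,*
$$\langle f_\delta-A_\eta\bar u,A_\eta e\rangle+\kappa\lambda_*\|B_\sigma e\|^2\le2\nu\|A_\eta e\|+(\mu_*\eta+\lambda_*\sigma)\|e\|+8\lambda_*\rho(\sigma).\tag{2.4}$$

**Proof.** If $|c-1|\le2\sigma$, then $\|A_\eta\bar u-Au_*\|\le\eta+2\sigma$, which gives (2.3). Hence $\|f_\delta-A_\eta\bar u-y\|\le2\nu$. Also $\langle y,A_\eta e\rangle\le\langle A^*y,e\rangle+\mu_*\eta\|e\|$. It is therefore enough to choose $c$ so that
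$$\langle A^*y,e\rangle\le\lambda_*\big(\sigma\|e\|+8\rho(\sigma)-\kappa\|B_\sigma e\|^2\big).\tag{2.5}$$
If $\lambda_*=0$, both sides vanish, and we take $c=1/\max\{1,\|B_\sigma u_*\|\}$.

Let $\lambda_*>0$. Put $x=Bu_*$, $z=(B_\sigma-B)u_*$ and $c=1/\|x+z\|$. Since $\|x\|=1$ and $\|z\|\le\sigma$, we have $|c-1|\le2\sigma$, and $\bar x=B_\sigma\bar u$ is a unit vector. From $\|x-z\|\ge1-j(z)$ we get
$$\|x+z\|\le2+2\rho(\sigma)-\|x-z\|\le j(x+z)+2\rho(\sigma).$$
Multiplication by $c\le2$ gives $1-j(\bar x)\le4\rho(\sigma)$. Consequently,
$$j(B_\sigma e)=j(B_\sigma v)-j(\bar x)\le4\rho(\sigma).$$

If $G$ is a Hilbert space, then $j=\langle x,\cdot\rangle$ and $\|x-\bar x\|^2=2(1-j(\bar x))\le8\rho(\sigma)$. Moreover, $\|\bar x+B_\sigma e\|\le1$ implies $\langle\bar x,B_\sigma e\rangle\le-\frac12\|B_\sigma e\|^2$. Hence
$$j(B_\sigma e)\le-\tfrac12\|B_\sigma e\|^2+\|x-\bar x\|\,\|B_\sigma e\|\le-\tfrac14\|B_\sigma e\|^2+8\rho(\sigma).$$
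In both cases (2.5) follows from (2.2) and $j(Be)\le j(B_\sigma e)+\sigma\|e\|$. ∎

All our approximations are solutions of problems
$$\|A_\eta v-f_\delta\|^2+\langle Sv,v\rangle\to\inf,\qquad v\in U_\sigma,\tag{2.6}$$
where $S$ is bounded, self-adjoint and nonnegative. For a solution $w$ we define the computable numbers
$$\mu(w)=\|f_\delta-A_\eta w\|,\qquad\lambda(w)=\langle f_\delta-A_\eta w,A_\eta w\rangle.$$
We also put
$$\Psi(\alpha;\mu,\lambda)=\frac{512\,\nu}{\sqrt\alpha}+\frac{\mu\eta+\lambda\sigma}{\alpha}+\sqrt{\frac{8\lambda\rho(\sigma)}\alpha},\qquad\Psi_*(\alpha)=\Psi(\alpha;\mu_*,\lambda_*).$$
Numerical constants are chosen for convenience and are not optimized.

**Lemma 2.2.** *Let $|v|^2=\|A_\eta v\|^2+\langle Sv,v\rangle+\kappa\lambda_*\|B_\sigma v\|^2$. Suppose that, for some $\alpha\in(0,1]$ and $b\ge0$,*
$$|v|^2\ge\alpha\|v\|^2,\qquad|\langle Su_*,v\rangle|\le b\sqrt\alpha\,|v|\qquad(v\in H).$$
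*Then (2.6) is solvable. With $E=2b+\Psi_*(\alpha)$, each solution $w$ satisfies $\lambda(w)\ge0$ and*
$$\|w-u_*\|\le E,\qquad|\mu(w)-\mu_*|\le\sqrt\alpha\,E,\qquad|\lambda(w)-\lambda_*|\le2\sqrt\alpha\,E.$$

**Proof.** The functional in (2.6) is convex and continuous, and its level sets in $U_\sigma$ are bounded by the first hypothesis. So a solution $w$ exists, and
$$\langle A_\eta w-f_\delta,A_\eta(v-w)\rangle+\langle Sw,v-w\rangle\ge0\qquad(v\in U_\sigma).$$
The choice $v=0$ gives $\lambda(w)\ge\langle Sw,w\rangle\ge0$. The choice $v=\bar u$, with $e=w-\bar u$, gives
$$\|A_\eta e\|^2+\langle Se,e\rangle\le\langle f_\delta-A_\eta\bar u,A_\eta e\rangle-c\langle Su_*,e\rangle .$$
By (2.4) and the hypotheses,
$$|e|^2\le\Big(2\nu+\frac{\mu_*\eta+\lambda_*\sigma}{\sqrt\alpha}+2b\sqrt\alpha\Big)|e|+8\lambda_*\rho(\sigma).$$
For nonnegative numbers, $t^2\le a_1t+a_2$ implies $t\le a_1+\sqrt{a_2}$. Hence $|e|+2\nu\le\sqrt\alpha E$, and $\|w-u_*\|\le|e|/\sqrt\alpha+2\sigma\le E$.

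By (2.3), both $\|A_\eta w-Au_*\|$ and $\|f_\delta-A_\eta w-y\|$ are at most $\sqrt\alpha E$. This gives the estimate of $\mu(w)$. Finally,
$$\lambda(w)-\lambda_*=\langle f_\delta-A_\eta w,A_\eta w-Au_*\rangle+\langle f_\delta-A_\eta w-y,Au_*\rangle .$$
Here $\|Au_*\|\le1$, and comparison with $v=0$ in (2.6) gives $\|f_\delta-A_\eta w\|\le1$. The last estimate follows. ∎

The next estimate is of a standard type (cf. [13]). We include a short proof.

**Lemma 2.3.** *If (1.3) holds and $\eta\le\gamma\le1$, then*
$$\gamma^p\big\|(A_\eta^*A_\eta+\gamma^2I)^{-p/2}u_*\big\|\le R(2\gamma^p+p\eta).$$

**Proof.** On $H\oplus F$ define the self-adjoint operator $T(u,z)=(A^*z,Au)$, and define $T_\eta$ in the same way from $A_\eta$. Put $W=(T_\eta^2+\gamma^2I)^{-1/2}$ and $c_p=\||T|^pW^p\|$.

We have $\|TW\|\le1+\eta/\gamma\le2$, that is, $T^2\le4W^{-2}$. For $0<p\le1$ the function $t^p$ is operator monotone (the Heinz inequality), so $c_p\le2$.

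For $p>1$ we have $c_p=\||T|^{p-1}TW^p\|$ and
$$|T|^{p-1}TW^p=|T|^{p-1}W^{p-1}\,T_\eta W+|T|^{p-1}(T-T_\eta)W^p.$$
Hence $c_p\le c_{p-1}+\eta\gamma^{-p}$, and by induction $c_p\le2+p\eta\gamma^{-p}$. It remains to apply the adjoint operator $W^p|T|^p$ to $(h_*,0)$. ∎

Let $\mu_*\le\mu\le1$ and $\lambda_*\le\lambda\le1$. Define
$$\Omega_p(\mu,\lambda)=\nu^{\frac p{p+1}}+(\mu\eta+\lambda\sigma)^{\frac p{p+2}}+(\lambda\rho(\sigma))^{\frac p{2p+2}},$$
$$\bar\alpha=\max\Big\{\nu^{\frac2{p+1}},\ (\mu\eta+\lambda\sigma)^{\frac2{p+2}},\ (\lambda\rho(\sigma))^{\frac1{p+1}}\Big\}.$$
Direct substitution shows that
$$\eta^2\le\bar\alpha\le1,\qquad\eta\le\bar\alpha^{p/2}\le\Omega_p(\mu,\lambda),\qquad\Psi_*(\bar\alpha)\le516\,\bar\alpha^{p/2}.\tag{2.7}$$

We first apply the lemmas to the method of [3]. Let Borel functions $g_\alpha$ on $[0,1]$ satisfy, for some $\beta>0$,
$$\frac1{t+\beta\alpha}\le g_\alpha(t)\le\frac1{\beta\alpha},\qquad0\le t^q(1-tg_\alpha(t))\le\gamma_q\alpha^q\quad(0\le q\le p_0).\tag{2.8}$$
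In [3] the first denominator is printed as $1+\beta\alpha$. We read it as $t+\beta\alpha$, which holds for the Tikhonov and iterated Tikhonov methods. After rescaling $\alpha$ we may take $\beta=1$. The approximation $w_\alpha$ of [3] is the solution of (2.6) with
$$S=g_\alpha(A_\eta^*A_\eta)^{-1}-A_\eta^*A_\eta.$$

**Theorem 1.** *Suppose that (1.2), (1.3), (2.1) and (2.8) with $\beta=1$ hold, and that $p\le2p_0-1$. Let $\mu_*\le\mu\le1$ and $\lambda_*\le\lambda\le1$. If $\|v-w_{\bar\alpha}\|\le\varepsilon$, then*
$$\|v-u_*\|\le C\,\Omega_p(\mu,\lambda)+\varepsilon,$$
*where $C$ depends only on $p$, $R$ and the constants in (2.8).*

**Proof.** Write $\alpha=\bar\alpha$ and $g=g_\alpha(A_\eta^*A_\eta)$. Then $|v|^2\ge\|g^{-1/2}v\|^2\ge\alpha\|v\|^2$ on $H$, so Lemma 2.2 applies with $b=\alpha^{-1/2}\|g^{1/2}Su_*\|$. By (2.8) with $q=0$ and $q=(p+1)/2$,
$$g_\alpha(t)^{-1/2}(1-tg_\alpha(t))\le(t+\alpha)^{1/2}(1-tg_\alpha(t))\le C\alpha^{(p+1)/2}(t+\alpha)^{-p/2}.$$
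Lemma 2.3 with $\gamma=\sqrt\alpha$ gives $b\le C(\alpha^{p/2}+\eta)$. The claim follows from (2.7). ∎

The choice $\mu=\lambda=1$ is always allowed. For an ellipsoid it replaces (1.4) by $\delta^{p/(p+1)}+(\eta+\sigma)^{p/(p+2)}+\varepsilon$.

## 3 Algorithm and Rate of Convergence

We now remove the restriction on $p$ and the need to know $p,\mu,\lambda$. We also make use of the term $\kappa\lambda_*\|B_\sigma v\|^2$, which was discarded in the proof of Theorem 1. Let $Q_\tau$ and $P_\tau$ be the spectral projections of $|A_\eta|$ and $|A|$, respectively, for the interval $[0,\tau]$. The auxiliary problems below are taken to be solved exactly.

**Step 1.** Find the solution $w^\circ$ of (2.6) with $S=\nu I$, and put
$$\ell=\max\{0,\ \lambda(w^\circ)-300\sqrt\nu\}.$$

**Step 2.** For $\alpha\in(0,1]$, let $\tau(\alpha)$ be the least $\tau\ge0$ such that
$$\|A_\eta v\|^2+\kappa\ell\|B_\sigma v\|^2+2\alpha\|Q_\tau v\|^2\ge\alpha\|v\|^2\qquad(v\in H).\tag{3.1}$$
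Let $\alpha_k=2^{-k}$, $k=0,\dots,n$, where $n$ is the largest index with $\sqrt{\alpha_n}\ge16\nu$. For each $k$ find a solution $w_k$ of (2.6) with $S=2\alpha_kQ_{\tau(\alpha_k)}$, and put
$$\widehat\Psi_k=\Psi\big(\alpha_k;\mu(w_k),\lambda(w_k)\big).$$

**Step 3.** Take $\hat u=w_{\hat k}$, where $\hat k$ is the least $k$ such that
$$\|w_k-w_l\|\le8\widehat\Psi_l\qquad\text{for all }l=k,\dots,n.\tag{3.2}$$

Step 3 is the balancing principle of Lepskii [6], [8], with the unknown residual and multiplier estimated separately for each $\alpha_k$. We write $\Phi(\alpha)=3\|Q_{\tau(\alpha)}u_*\|$.

**Lemma 3.1.** *(a) $\lambda_*-600\sqrt\nu\le\ell\le\lambda_*$.*

*(b) The function $\tau(\alpha)$ is well defined and nondecreasing, and $\tau(\alpha)\le\sqrt\alpha$.*

*(c) All $w_k$ exist. If $\Phi(\alpha_k)\le\Psi_*(\alpha_k)$, then*
$$\|w_k-u_*\|\le2\Psi_*(\alpha_k),\qquad\tfrac12\Psi_*(\alpha_k)\le\widehat\Psi_k\le\tfrac32\Psi_*(\alpha_k).$$

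**Proof.** (a) For $S=\nu I$, Lemma 2.2 applies with $\alpha=\nu$ and $b=1$. Since $\rho(\sigma)\le\nu\le1/16$, it gives
$$|\lambda(w^\circ)-\lambda_*|\le2(6\sqrt\nu+512\nu)\le300\sqrt\nu .$$

(b) Inequality (3.1) holds for $\tau=\sqrt\alpha$. For each $v$ the function $\tau\mapsto\|Q_\tau v\|$ is nondecreasing and right-continuous, so a least $\tau$ exists. Dividing (3.1) by $\alpha$, we see that it remains true when $\alpha$ decreases.

(c) Write $\alpha=\alpha_k$ and $\Psi=\Psi_*(\alpha)$. The first hypothesis of Lemma 2.2 follows from (3.1) and $\ell\le\lambda_*$. The second holds with $b=\sqrt2\|Q_{\tau(\alpha)}u_*\|$, because $|\langle Su_*,v\rangle|\le\|S^{1/2}u_*\|\,|v|$. So $w_k$ exists and $E\le\Phi(\alpha)+\Psi$.

If $\Phi(\alpha)\le\Psi$, then $E\le2\Psi$. The estimates of $\mu(w_k)$ and $\lambda(w_k)$, together with $\rho(\sigma)\le\sigma$, give
$$|\widehat\Psi_k-\Psi|\le\frac{2\eta+4\sigma}{\sqrt\alpha}\,\Psi+\Big(\frac{32\,\sigma\Psi}{\sqrt\alpha}\Big)^{1/2}.$$
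The first term is at most $\Psi/4$ since $\sqrt\alpha\ge16\nu$. The second is at most $\Psi/4$ since $\sigma/\sqrt\alpha\le\Psi/512$. ∎

The following theorem is our main result. Condition (3.4) in it is a link condition of the kind used for regularization in Hilbert scales [9].

**Theorem 2.** *Suppose that (1.2) and (2.1) hold and $\nu\le1/16$. Then*
$$\|\hat u-u_*\|\le28\inf_{0<\alpha\le1}\max\{\Phi(\alpha),\Psi_*(\alpha)\}.\tag{3.3}$$

*(a) If $u_*\perp\ker A$, then $\hat u\to u_*$ as $\nu\to0$, with no relation required between $\delta,\eta,\sigma$.*

*(b) If (1.3) holds with any $p>0$, then*
$$\|\hat u-u_*\|\le C\Big[\nu^{\frac p{p+1}}+(\mu_*\eta+\lambda_*\sigma)^{\frac p{p+2}}+(\lambda_*\rho(\sigma))^{\frac p{2p+2}}\Big],$$
*where $C$ depends only on $p$ and $R$.*

*(c) Suppose, in addition to (1.3), that $G$ is a Hilbert space, that $\lambda_*\ge\lambda_0>0$, and that for some $\theta\in(0,1]$ and $L>0$*
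$$\||A|^\theta v\|\le L(\|Av\|+\|Bv\|)\qquad(v\in H).\tag{3.4}$$
*Then, for $\nu\le\nu_0$,*
$$\|\hat u-u_*\|\le C\Big[\delta^{\frac p{p+\theta}}+(\eta+\sigma)^{\frac p{p+2\theta}}+\eta^p\Big],$$
*where $C$ and $\nu_0>0$ depend only on $p,R,\theta,L,\lambda_0$. If $p+2\theta\ge1$, the term $\eta^p$ can be omitted.*

**Proof.** The function $\Phi$ is nondecreasing, $\Psi_*$ is decreasing, and $\Psi_*(\alpha)\le2\Psi_*(2\alpha)$. Since $\sqrt{\alpha_n}<32\nu$, we have $\Psi_*(\alpha_n)>16>\Phi(\alpha_n)$. Let $m\le n$ be the least index with $\Phi(\alpha_m)\le\Psi_*(\alpha_m)$.

Lemma 3.1(c) applies to every $l\ge m$, so
$$\|w_m-w_l\|\le4\Psi_*(\alpha_l)\le8\widehat\Psi_l .$$
Hence $\hat k\le m$, and by (3.2)
$$\|\hat u-u_*\|\le8\widehat\Psi_m+2\Psi_*(\alpha_m)\le14\Psi_*(\alpha_m).$$
Let $\alpha\in(0,1]$. If $\alpha\le2\alpha_m$, then $\Psi_*(\alpha_m)\le2\Psi_*(\alpha)$. Otherwise $m\ge1$ and $\alpha>\alpha_{m-1}$, so
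$$\Psi_*(\alpha_m)\le2\Psi_*(\alpha_{m-1})<2\Phi(\alpha_{m-1})\le2\Phi(\alpha).$$
This proves (3.3).

(a) Take $\alpha=\sqrt\nu$. Then $\Psi_*(\alpha)\to0$ and $\tau=\tau(\alpha)\to0$. For every $\gamma>0$,
$$\|Q_\tau(I-P_\gamma)\|=\|(I-P_\gamma)Q_\tau\|\le\|AQ_\tau\|/\gamma\le(\tau+\eta)/\gamma .$$
Hence $\limsup\|Q_\tau u_*\|\le\|P_\gamma u_*\|$. The right side tends to zero as $\gamma\to0$, because $u_*\perp\ker A$.

(b) Lemma 2.3 implies
$$\|Q_\gamma u_*\|\le2^{p/2}R(2\gamma^p+p\eta)\qquad(\eta\le\gamma\le1).\tag{3.5}$$
Take $\alpha=\bar\alpha$ in (3.3), with $\mu=\mu_*$ and $\lambda=\lambda_*$. The claim follows from $\tau(\bar\alpha)\le\sqrt{\bar\alpha}$, (3.5) and (2.7).

(c) Put
$$\tau=\max\big\{\delta^{\frac1{p+\theta}},\ (\eta+\sigma)^{\frac1{p+2\theta}},\ 4\eta\big\},\qquad C_1=2+\sqrt{8/\lambda_0},\qquad\sqrt\alpha=\frac{\tau^\theta}{20LC_1}.$$
For small $\nu$ we have $\tau\le1$, $\alpha\le1$, $\ell\ge\lambda_0/2$ and $\nu\le2\tau^{p+\theta}\le\sqrt\alpha$.

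We claim that $\tau(\alpha)\le\tau$. Otherwise (3.1) fails for some unit vector $v$, and then
$$\|A_\eta v\|<\sqrt\alpha,\qquad\|B_\sigma v\|<\sqrt{8\alpha/\lambda_0},\qquad\|Q_\tau v\|^2<\tfrac12 .$$
The first two inequalities give $\|Av\|+\|Bv\|<C_1\sqrt\alpha$. By (3.4), $\||A|^\theta v\|<\tau^\theta/20$.

On the other hand, for $P=P_{\tau/4}$ we have
$$\tau\|(I-Q_\tau)Pv\|\le\|A_\eta Pv\|\le\tau/4+\eta\le\tau/2.$$
Therefore
$$\|(I-P)v\|\ge\|(I-Q_\tau)v\|-\tfrac12>\tfrac1{\sqrt2}-\tfrac12>\tfrac15.$$
This gives $\||A|^\theta v\|\ge(\tau/4)^\theta/5\ge\tau^\theta/20$, a contradiction. The claim is proved.

By (3.5) and $\eta\le\tau^{p+2\theta}$, we now have $\Phi(\alpha)\le C\tau^p$. Since $\rho(\sigma)\le\sigma^2/2$, we also have
$$\Psi_*(\alpha)\le C\big(\nu\tau^{-\theta}+(\eta+\sigma)\tau^{-2\theta}\big)\le C\tau^p.$$
So (3.3) gives the estimate. If $p+2\theta\ge1$, then $\eta^p\le\eta^{p/(p+2\theta)}$. ∎

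For example, suppose that in a Hilbert scale $\|Av\|\le C\|v\|_{-a}$ and $\|v\|_{-b}\le C\|Bv\|$, where $0<b<a$. Then (3.4) holds with $\theta=b/a$, by the Heinz inequality. The algorithm does not need to know $\theta$, $L$ or $\lambda_0$.

## 4 Optimality of the Estimates

Let $\mathcal P_p(\mu,\lambda)$ be the class of solvable problems (1.1) with $r=1$, $\|A\|\le1$ and $\|f\|\le1$ that satisfy (1.3) with $R=1$ and have $\mu_*\le\mu$, $\lambda_*\le\lambda$. For a Hilbert space $G$, let $\mathcal L_{p,\theta}(\lambda_0,L)$ consist of the problems in $\mathcal P_p(1,1)$ that satisfy (3.4) and $\lambda_*\ge\lambda_0$.

The best accuracy on a class $\mathcal P$ is
$$\mathcal E(\mathcal P)=\inf_{\mathcal R}\ \sup\|\mathcal R(A_\eta,B_\sigma,f_\delta)-u_*\|.$$
The supremum is over all problems in $\mathcal P$ and all data satisfying (1.2) and (2.1). The infimum is over all mappings $\mathcal R$, which may depend on the class and on the error levels. The sign $\asymp$ denotes two-sided estimates with positive constants.

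**Theorem 3.** *Let $\dim H\ge3$, $\dim F\ge3$, $p>0$, and let $\nu$ be sufficiently small, depending on $p$ in (a) and on $p,\theta,\lambda_0,L$ in (b).*

*(a) For every Banach space $G$ with $\dim G\ge2$ and all $\sigma\le\lambda\le\mu\le1$,*
$$\mathcal E(\mathcal P_p(\mu,\lambda))\asymp\nu^{\frac p{p+1}}+(\mu\eta+\lambda\sigma)^{\frac p{p+2}}+(\lambda\rho(\sigma))^{\frac p{2p+2}},$$
*with constants depending only on $p$.*

*(b) Let $G$ be a Hilbert space with $\dim G\ge3$. If $0<\theta\le1$, $p+2\theta\ge1$, $0<\lambda_0\le1/32$ and $L\ge2$, then*
$$\mathcal E(\mathcal L_{p,\theta}(\lambda_0,L))\asymp\delta^{\frac p{p+\theta}}+(\eta+\sigma)^{\frac p{p+2\theta}},$$
*with constants depending only on $p,\theta,\lambda_0,L$.*

**Proof.** The upper bounds follow from Theorem 2. For the lower bounds, suppose that the triples $(A,B,f)$ of two problems in the class differ by at most $(\eta,\sigma,\delta)$. The first triple is then admissible data for both problems. Hence $\mathcal E\ge\frac12\|u_0-u_1\|$, where $u_0,u_1$ are their normal solutions.

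It suffices to construct such pairs with $\|h_*\|\le4$ and $\|f\|\le4$, and with $\lambda_*\ge1/2$ in part (b). Indeed, replacing $(B,f)$ by $(4B,f/4)$ divides $u_*,h_*,\mu_*$ by $4$, divides $\lambda_*$ by $16$, and preserves (3.4). The constructions must then be applied with $\sigma/4$ in place of $\sigma$. This affects only the constants, because $\rho(\sigma)\le C\rho(\sigma/4)$.

We use orthonormal coordinates in subspaces of $H$ and $F$ of dimension two or three. All operators vanish on the orthogonal complement of the chosen subspace of $H$. Throughout, $0<s\le1$ and $d=s^p$. Unless stated otherwise,
$$Ax=(x_1,sx_2,0),\qquad u_0=(1,0),\qquad u_1=(1,d).$$
For $0\le\varphi\le\pi/2$ we also use the operator $A^\varphi x=(x_1,sx_2\cos\varphi,sx_2\sin\varphi)$. It satisfies $|A^\varphi|=|A|$ and $\|A^\varphi-A\|\le2s\sin\varphi$.

A feasible point is a solution if $A^*y=0$, or if (2.2) holds with a positive multiplier. In our examples it is then the normal solution, since it is orthogonal to $\ker A$. In each pair $\|h_*\|\le2$ and $\|u_0-u_1\|\ge d$.

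(a) Fix a unit vector $Z\in G$.

*1. The term $\nu^{p/(p+1)}$.* For $sd=\delta$, take $B=0$ and $f_i=Au_i$, $i=0,1$.

For $sd=\eta$, take $B=0$ and $f=(1,sd,0)$. Compare $A$ with $OA$, where $O$ rotates the first two coordinates of $F$ through the angle $\arctan(sd)$. Then $|OA|=|A|$ and $\|OA-A\|\le\eta$. The solutions are $(1,d)$ and $(\sqrt{1+s^2d^2},0)$, both with zero residual.

For $sd=\sigma/6$, take
$$f=(1,0,0),\qquad B_0x=(x_1-sx_2)Z,\qquad B_1=B_0/(1-2sd).$$
Then $\|B_1-B_0\|\le\sigma$, and $u_0$ solves the first problem with zero residual. The second is solved by $u_1=(1-sd,d)$, since $B_1u_1=Z$ and $A^*(f-Au_1)=sd\,(1,-s)$. Here $\lambda_*\le\mu_*=\sqrt2\,sd\le\sigma\le\lambda$.

These three pairs give $\mathcal E\ge c\nu^{p/(p+1)}$. In the remaining constructions of part (a) we have to prove $\mathcal E\ge cd$. We may thus assume $sd\ge\nu$, and in particular $s\ge\nu$.

*2. The term $(\mu\eta)^{p/(p+2)}$.* Let $s^2d=\mu\eta/2$, $B=0$ and $f=(1,0,\mu)$. Define $\varphi$ by $\sin\varphi=sd/\mu=\eta/(2s)$. The operators $A$ and $A^\varphi$ differ by at most $\eta$ and give the solutions $u_0$ and $u_1$. In both problems $\mu_*\le\mu$ and $\lambda_*=0$.

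*3. The term $(\lambda\sigma)^{p/(p+2)}$.* Let $\Lambda=\lambda/2$, $\xi=\sigma/4$ and $s^2d=\Lambda\xi$. Take
$$f=(1+\Lambda,0,0),\qquad B_0x=x_1Z,\qquad B_1x=\frac{x_1-\xi x_2}{1-\xi d}\,Z.$$
Then $\|B_1-B_0\|\le\sigma$, $B_iu_i=Z$, and
$$A^*(f-Au_0)=\Lambda(1,0),\qquad A^*(f-Au_1)=\Lambda(1,-\xi).$$
So $u_0,u_1$ are the solutions. Since $sd=\Lambda\xi/s\le\Lambda$, both problems have $\lambda_*\le\mu_*\le\lambda$.

*4. The term $(\lambda\rho(\sigma))^{p/(2p+2)}$.* Let $\Lambda=\lambda/2$, $t=\sigma/6$ and $s^2d^2=\Lambda\rho(t)/2$. Choose $X,Y\in G$ with $\|X\|=1$, $\|Y\|\le1$ and
$$\|X+tY\|+\|X-tY\|-2\ge\rho(t).$$
Let $X_0$ and $X_1$ be the unit vectors in the directions of $X+tY$ and $X-tY$. Then $\|X_i-X\|\le2t$. Choose $j_i\in G^*$ with $\|j_i\|=j_i(X_i)=1$, and put $\Delta=j_0(Y)-j_1(Y)$. The displayed inequality gives $t\Delta\ge\rho(t)$. Moreover,
$$j_0(X-tY)\ge j_1(X+tY)-2tj_0(Y)=\|X-tY\|-2t\Delta,$$
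so that
$$0\le1-j_0(X_1)\le\frac{2t\Delta}{1-t}\le\frac\Delta2.$$
The vector $Y'=Y-j_1(Y)X_1$ therefore satisfies
$$\|Y'\|\le2,\qquad j_1(Y')=0,\qquad j_0(Y')=\Delta+j_1(Y)\big(1-j_0(X_1)\big)\ge\Delta/2.$$
Consequently, some multiple $V$ of $Y'$ has $\|V\|\le2t$, $j_1(V)=0$ and $j_0(V)=\rho(t)/2$. Take
$$f=(1+\Lambda,sd,0),\qquad B_0x=x_1X_0+\frac{x_2}dV,\qquad B_1x=x_1(X_1-V)+\frac{x_2}dV .$$
Then $\|B_1-B_0\|\le6t=\sigma$, $B_iu_i=X_i$, and
$$A^*(f-Au_0)=(\Lambda,s^2d)=\Lambda B_0^*j_0,\qquad A^*(f-Au_1)=(\Lambda,0)=\Lambda B_1^*j_1 .$$
So $u_0,u_1$ are the solutions and $\lambda_*=\Lambda$. Since $\rho(t)\le\sigma\le\lambda$, we have $sd\le\Lambda$, and thus $\mu_*\le\lambda$. Finally, $\rho(t)\ge c\rho(\sigma)$. This proves (a).

(b) Put $k=s^\theta\ge s$ and use orthonormal coordinates in $G$. For small $\nu$, each choice of $s$ below gives $d\le1/2$. Condition (2.2) now reads $\|Bu\|=1$, $A^*(f-Au)=\lambda_*B^*Bu$.

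*1. The error in $f$.* Let $5kd=\delta$ and $\sin\varphi=kd$. In three coordinates take
$$Ax=(x_1,x_2,sx_3),\qquad Bx=(x_1,x_2,kx_3-x_2),$$
$$f_0=(2,0,0),\qquad f_1=(2\cos\varphi,2\sin\varphi,sd).$$
The solutions are $u_0=(1,0,0)$ and $u_1=(\cos\varphi,\sin\varphi,d)$, both with $\lambda_*=1$. Furthermore, $\|f_1-f_0\|\le2\varphi+sd\le5kd$ and $\||A|^\theta x\|^2\le3\|Bx\|^2$. This gives $\mathcal E\ge c\delta^{p/(p+\theta)}$.

*2. The error in $B$.* We return to two coordinates in $H$. Let $6k^2d=\sigma$, $f=(2,0,0)$, and
$$\xi=k^2d+(1-k^2d^2)s^2d,\qquad a=\frac{\sqrt{1-k^2d^2}}{1-\xi d},$$
$$B_0x=(x_1,kx_2),\qquad B_1x=\big(a(x_1-\xi x_2),\,kx_2\big).$$
The first problem has the solution $u_0$ with $\lambda_*=1$. Using $1-\xi d=(1-k^2d^2)(1-s^2d^2)$, we find that $\|B_1u_1\|=1$ and
$$A^*(f-Au_1)=(1,-s^2d)=(1-s^2d^2)B_1^*B_1u_1 .$$
So the second problem has the solution $u_1$ with $\lambda_*\ge3/4$.

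Since $1\le a\le1+3k^2d^2$ and $\xi\le2k^2d$, we have $\|B_1-B_0\|\le a-1+a\xi\le6k^2d$. Condition (3.4) holds with $L=1$, because $|x_1|\le\|Ax\|$ and $k|x_2|\le\|B_ix\|$. This gives $\mathcal E\ge c\sigma^{p/(p+2\theta)}$.

*3. The error in $A$.* Let $2k^2d=\eta$, $Bx=(x_1,kx_2)$ and $f=(2,0,3)$. For the operator $A$ the solution is $u_0$, with $\lambda_*=1$. Put
$$a=\sqrt{1-k^2d^2},\qquad\Lambda=\frac{2-a}a\in[1,2],\qquad3s\sin\varphi=s^2d+\Lambda k^2d .$$
The angle $\varphi$ exists, because the right side of the last equation is at most $3k^2d=3s^{p+2\theta}\le3s$. Also $\|A^\varphi-A\|\le2k^2d=\eta$. For $u_1=(a,d)$ we have $\|Bu_1\|=1$ and
$$(A^\varphi)^*(f-A^\varphi u_1)=(2-a,\ 3s\sin\varphi-s^2d)=\Lambda B^*Bu_1 .$$
So $u_1$ is the solution for $A^\varphi$, with $\lambda_*=\Lambda$. Both problems satisfy (3.4) with $L=1$. This gives $\mathcal E\ge c\eta^{p/(p+2\theta)}$ and completes the proof. ∎

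For $\mu=\lambda=1$, Theorem 3(a) gives the exact order $\delta^{p/(p+1)}+\eta^{p/(p+2)}+\sigma^\chi$, with the following values of $\chi$ (see [7] for the moduli of $L^q$).

| Constraint | Order of $\rho(t)$ | $\chi$ |
|---|---|---|
| one ellipsoid, or $G=L^q$ with $2\le q<\infty$ | $t^2$ | $\frac p{p+2}$ |
| $G=L^q$ with $1\le q<2$ | $t^q$ | $\min\{\frac p{p+2},\frac{qp}{2p+2}\}$ |
| two or more ellipsoids, or $G=L^\infty$ | $t$ | $\frac p{2p+2}$ |

In the last row, an intersection of ellipsoids corresponds to a product of Hilbert spaces with the maximum norm.

We do not claim that Theorem 2(b) is sharp on classes with $\lambda<\sigma$, or that the term $\eta^p$ in Theorem 2(c) is necessary when $p+2\theta<1$.
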